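\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\LR}{\mathcal{LR}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\Pr}{\mathbf{P}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[A short proof of low-degree security]
{A Short Proof of Low-degree Security\\ for Planted Random Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
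Bogdanov, Jones, Rosen and Zadik (TCC 2024) showed that low-degree polynomials
cannot detect a known random $r$-uniform hypergraph on $k \le n^{1-\Omega(1)}$
vertices hidden in a random one on $n$ vertices, even if the positions of a few
vertices are leaked. Their theorem bounds the moments of the best advantage over
the choice of the hidden hypergraph.

\smallskip

We give a short proof of this theorem, based on one union bound and one counting
inequality. It treats all moments at once, does not separate small Fourier
characters from large ones, and uses no asymptotic estimates.

\smallskip

The resulting statement is also stronger. It has no additive error term, and it
gains a factor of order $\log\log n$ in the degree, which makes the degree optimal
up to a constant factor.
\end{abstract}

\maketitle

\section{Introduction}

The planted clique problem \cite{Jer92,Kuc95} asks whether a clique on $k$ vertices
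has been hidden in a sample of $G(n,1/2)$. It is believed to be hard for
$k \le n^{1/2-\Omega(1)}$, and it is easy once $k$ is of order $\sqrt n$
\cite{AKS98}. For cryptographic purposes one would like to hide a graph that is
nearly as large as its host. Abram, Beimel, Ishai, Kushilevitz and Narayanan
\cite{ABIKN23} proposed to achieve this by making the hidden graph random.

\begin{definition}\emph{(Planted random subgraph problem)}
A graph $H \sim G(k,1/2)$ is made public. Given an $n$-vertex graph $G$, decide
whether $G$ is an independent sample of $G(n,1/2)$, or such a sample in which $k$
random vertices have been overwritten by a randomly labeled induced copy of $H$.
\end{definition}

\begin{conjecture}[\cite{ABIKN23}]
If $k \le n^{1-\Omega(1)}$, then for most $H$ efficient algorithms have advantage
only $n^{-\Omega(1)}$ in this problem.
\end{conjecture}

For low-degree polynomials, hardness in the range $k \le n^{1/2-\Omega(1)}$ was
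shown by Abram et al.\ and by Huleihel \cite{Hul22}. Bogdanov, Jones, Rosen and
Zadik \cite{BJRZ24} reached the whole conjectured range, for hypergraphs as well as
graphs. Theirs is the only earlier proof of this result that we know of.

The purpose of this paper is to give a simpler proof. It is self-contained and
recovers their theorem with all of its parameters. It also closes the
$\log\log n$ gap in the degree that \cite{BJRZ24} leaves open.

\subsection{Leakage}
In the secret sharing schemes and private simultaneous messages protocols of
\cite{ABIKN23,BJRZ24}, a share or a message is the position in $G$ of a vertex of
$H$. An adversary therefore learns where some set $L$ of vertices was planted, and
$L$ may be chosen after seeing $H$. To take a union bound over $L$, one needs to
control high moments of the advantage as a function of $H$.

\subsection{Low-degree lower bounds}
A low-degree lower bound says that no polynomial of a given degree has noticeably
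different means under the two hypotheses, on the scale of its standard deviation
\cite{Hop18,KWB19}. Such a bound is unconditional, but it is only evidence about
general efficient algorithms; see \cite{Mao26} for the limits of this evidence.
For planted clique, hardness at degree $o(\log^2 n)$ is proved by Mardia, Verchand
and Wein \cite{MVW24}, and Buckser and Wein \cite{BW27} give a matching upper
bound. For graphs, our theorem reaches the same scale $\log^2 n$.

\section{Our result}\label{sec:result}

We work in the setting of \cite{BJRZ24}. Fix integers $r \ge 2$ and
$0 \le \ell \le k \le n$. We write $\log$ for the binary logarithm and $\ln$ for
the natural one. A hypergraph on a vertex set $V$ is a map
$\binom{V}{r} \to \{\pm1\}$. Let $H$ be a uniformly random hypergraph on $[k]$, and
let $L \subseteq [k]$ be a fixed set of $\ell$ leaked vertices. Given $H$, there
are two ways to sample a hypergraph $G$ on $[n]$.
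\begin{enumerate}
\item For the \emph{planted distribution} $\P_{H,L}$, draw a uniformly random
injection $\phi\colon [k] \to [n]$ that fixes $L$ pointwise, and put
$G(\phi(a)) = H(a)$ for all $a \in \binom{[k]}{r}$.
\item For the \emph{null distribution} $\Q_{H,L}$, put $G(a) = H(a)$ for all
$a \in \binom{L}{r}$.
\end{enumerate}
In both cases the other entries of $G$ are independent uniform signs. The best
advantage at degree $D$ is
\[
\LR_D(H,L) = \sup_{\deg f \le D}
\frac{\E_{\P_{H,L}}[f(G)] - \E_{\Q_{H,L}}[f(G)]}{\sqrt{\Var_{\Q_{H,L}}[f(G)]}},
\]
where $f$ ranges over real polynomials in the entries of $G$, and $0/0$ is read as
$0$.

\begin{theorem}\label{thm:main}
Let $p, D \ge 1$ be integers and let $\epsilon > 0$. Suppose that
\begin{enumerate}
\item $k - \ell \le (n-\ell)\, n^{-\epsilon}/(16p)$,
\item $\ell \le \frac{r}{40} (\epsilon \log n)^{1/(r-1)}$, and
\item $D \le \frac{r-1}{5r} (\epsilon \log n)^{r/(r-1)}$.
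\end{enumerate}
Then every $L \subseteq [k]$ of size $\ell$ satisfies
\[
\bigl(\E_H\, \LR_D(H,L)^{2p}\bigr)^{1/p} \le 2^{\binom{\ell}{r-1}}\, n^{-\epsilon}.
\]
\end{theorem}

No parameter needs to be constant, and $n$ need not be large. A comparison of
hypotheses (Section~\ref{sec:compare}) gives the main theorem of Bogdanov et al.

\begin{corollary}[{\cite[Theorem 2.1]{BJRZ24}}]\label{cor:bjrz}
Let $p, D \ge 1$ be integers and let $\epsilon > 0$. Suppose that hypothesis
\textup{(2)} holds, and that
\begin{equation}\label{eq:old}
k - \ell \le \frac{(n-\ell)\,n^{-\epsilon}}{24p^2D^2}
\qquad\text{and}\qquad
D \le \frac{\epsilon^3 (\log n)^{r/(r-1)}}{\frac{r}{r-1}\log\log n}.
\end{equation}
Then every $L \subseteq [k]$ of size $\ell$ satisfies
\[
\bigl(\E_H\, \LR_D(H,L)^{2p}\bigr)^{1/p} \le
\frac{2^{\binom{\ell}{r-1}} n^{-\epsilon}}{1-n^{-\epsilon/2}}
+ \exp\Bigl(-\Omega\bigl(r(\epsilon\log n)^{1+1/(r-1)}\bigr)\Bigr).
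\]
\end{corollary}

Theorem~\ref{thm:main} improves on this statement in three respects.
\begin{enumerate}
\item \textbf{Degree:} The factor $\log\log n$ is gone. For constant $r$ and
$\epsilon$ this is the right order, by a variant of the subgraph test in
\cite[Section 2]{BJRZ24}. Take $L = \emptyset$ and $t \le k$. The indicator that
$G$ agrees with $H$ on $[t]$ has degree $D = \binom tr$, planted mean at least
$n^{-t}$, and null mean $2^{-D}$. Its advantage is at least $n^{-t}2^{D/2} - 1$,
which diverges when $t$ is a large constant multiple of $(\log n)^{1/(r-1)}$.
\item \textbf{Size of $H$:} The factor $24p^2D^2$ is reduced to $16p$.
\item \textbf{Advantage:} The denominator and the additive error are not needed.
\end{enumerate}

\subsection{Our proof}
As usual \cite{Hop18,KWB19}, the squared advantage is bounded by a sum of squared
Fourier coefficients. Following \cite{BJRZ24}, we group the characters by the
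number $v$ of unleaked vertices that they touch. From this point their proof has
four parts:
\begin{itemize}
\item a second moment calculation using automorphisms;
\item a monotonicity argument for the terms with $v$ below a threshold;
\item a different, asymptotic estimate for the terms above the threshold;
\item a new calculation for higher moments, over $p$-tuples of characters and set
partitions of their vertices.
\end{itemize}
Two observations replace these four parts.

First, the interaction between different characters can be ignored. By the
triangle inequality for the $p$-norm, it suffices to bound the moments of a single
coefficient. As in \cite{BJRZ24}, and as in the trace method for graph matrices
\cite{AMP16}, a term in the $2p$-th moment vanishes if some vertex is covered only
once. All we use from this is that the $2p$ copies of the character must fit inside
one set of $pv$ unleaked vertices. A union bound over that set finishes the
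estimate.

Second, no threshold is needed, because a single exponential in $v$ bounds the
number of characters on $v$ given vertices, for every $v \ge 1$. We count with a
weight $\theta$ per hyperedge, as in the standard proof of the Chernoff bound, and
we let $\theta$ \emph{decay exponentially in $v$}. This decay absorbs the
polynomial growth in the number of hyperedges available to each vertex. Its price
$\theta^{-D}$ is only a fixed factor per vertex. The whole sum becomes one
geometric series, and this is also where the $\log\log n$ is saved.

As in \cite{BJRZ24}, the moment bound covers all leakage sets simultaneously. By
Markov's inequality, $\LR_D(H,L)^2$ reaches twice the bound of
Theorem~\ref{thm:main} with probability at most $2^{-p}$. There are at most
$n^\ell$ sets $L$, so we obtain the following.

\begin{corollary}
If the hypotheses of Theorem~\ref{thm:main} hold with
$p = \lceil (\ell+1)\log n \rceil$, then
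\[
\Pr_H\Bigl[\,\max_{L \subseteq [k],\ |L| = \ell} \LR_D(H,L)^2
\ge 2^{\binom{\ell}{r-1}+1} n^{-\epsilon}\Bigr] \le \frac1n .
\]
\end{corollary}

\section{Proof of Theorem~\ref{thm:main}}

Put $K = k-\ell$ and $N = n-\ell$. If $K = 0$ the two distributions coincide, so we
assume $K \ge 1$. Write $\|X\|_p = (\E_H |X|^p)^{1/p}$. Let $\cA$ be the family of
sets $\alpha \subseteq \binom{[n]}{r} \setminus \binom{L}{r}$ with
$1 \le |\alpha| \le D$. For $\alpha \in \cA$ define
\[
\chi_\alpha(G) = \prod_{a \in \alpha} G(a), \qquad
c_\alpha = \E_{\P_{H,L}}[\chi_\alpha(G)], \qquad
S(\alpha) = \bigcup_{a \in \alpha} (a \setminus L).
\]
Thus $c_\alpha$ is a function of $H$, and $S(\alpha)$ is nonempty.

Fix $H$. Both distributions give the entries inside $L$ the same fixed values, so
on their supports any polynomial of degree at most $D$ can be written as
$f = f_0 + \sum_{\alpha \in \cA} f_\alpha \chi_\alpha$. Under $\Q_{H,L}$ the
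$\chi_\alpha$ are orthonormal and have mean zero. The advantage of $f$ is therefore
$\sum_\alpha f_\alpha c_\alpha / (\sum_\alpha f_\alpha^2)^{1/2}$, and
Cauchy--Schwarz gives $\LR_D(H,L)^2 \le \sum_\alpha c_\alpha^2$. By the triangle
inequality,
\begin{equation}\label{eq:triangle}
\bigl\|\LR_D(H,L)^2\bigr\|_p \le \sum_{\alpha \in \cA} \|c_\alpha^2\|_p .
\end{equation}
One proposition bounds the size of a term, and another bounds the number of terms.

\begin{proposition}\label{prop:moment}
If $\alpha \in \cA$ and $|S(\alpha)| = v$, then
$\|c_\alpha^2\|_p \le (epvK/N^2)^v$.
\end{proposition}

\begin{proposition}\label{prop:count}
Assume hypotheses \textup{(2)} and \textup{(3)}. For each
$S \subseteq [n] \setminus L$ of size $v \ge 1$, at most
$2^{\binom{\ell}{r-1}} n^{\epsilon(v-1)}$ sets $\alpha \in \cA$ have
$S(\alpha) = S$.
\end{proposition}

There are $\binom Nv \le (eN/v)^v$ sets $S$ of size $v$, and hypothesis (1) gives
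$e^2pK/N \le n^{-\epsilon}/2$. Hence the right-hand side of \eqref{eq:triangle} is
at most
\[
\sum_{v \ge 1} \Bigl(\frac{eN}{v}\Bigr)^{v} \cdot
2^{\binom{\ell}{r-1}} n^{\epsilon(v-1)} \cdot \Bigl(\frac{epvK}{N^2}\Bigr)^{v}
\le 2^{\binom{\ell}{r-1}} n^{-\epsilon} \sum_{v \ge 1} 2^{-v}
= 2^{\binom{\ell}{r-1}} n^{-\epsilon},
\]
which is the assertion of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:moment}}
\begin{proof}
Let $S = S(\alpha)$. View $\phi$ as the restriction of a uniformly random
permutation of $[n]$ that fixes $L$ pointwise, and let $\psi$ be the inverse of
this permutation. Unless $\psi(S) \subseteq [k]$, some hyperedge of $\alpha$
receives an independent uniform sign, and $\chi_\alpha(G)$ has conditional mean
zero. In particular $c_\alpha = 0$ if $v > K$, so assume $v \le K$. The event
$\psi(S) \subseteq [k]$ has probability $q = \binom Kv / \binom Nv \le (K/N)^v$,
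and on this event $\chi_\alpha(G) = \chi_{\psi(\alpha)}(H)$.

Let $\psi_1, \dots, \psi_{2p}$ be independent copies of $\psi$ conditioned on this
event, so that the sets $\psi_i(S)$ are independent uniform $v$-subsets of
$[k] \setminus L$. Then
\begin{equation}\label{eq:expand}
\E_H\, c_\alpha^{2p} = q^{2p}\; \E_{\psi_1,\dots,\psi_{2p}}\,
\E_H \prod_{i=1}^{2p} \chi_{\psi_i(\alpha)}(H).
\end{equation}
The inner expectation is at most $1$. It vanishes if some vertex lies in exactly
one set $\psi_i(S)$, because a hyperedge of $\psi_i(\alpha)$ through that vertex
then occurs exactly once in the product. So it vanishes unless the union of the
sets $\psi_i(S)$ has at most $pv$ elements. If $pv \le K$, a union bound over the
$pv$-subsets of $[k] \setminus L$ shows that this has probability at most
\[
\binom{K}{pv} \biggl(\binom{pv}{v}\Big/\binom{K}{v}\biggr)^{2p}
\le \Bigl(\frac{eK}{pv}\Bigr)^{pv} \Bigl(\frac{pv}{K}\Bigr)^{2pv}
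= \Bigl(\frac{epv}{K}\Bigr)^{pv}.
\]
If $pv > K$, the last expression exceeds $1$ and is again an upper bound. Taking
$p$-th roots in \eqref{eq:expand} gives
$\|c_\alpha^2\|_p \le (K/N)^{2v} (epv/K)^v = (epvK/N^2)^v$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}
\begin{proof}
Fix $u \in S$ and let $w = v-1$. Every hyperedge of $\alpha$ lies in $S \cup L$ and
meets $S$. Exactly $\binom{\ell}{r-1}$ such hyperedges meet $S$ only in $u$, and
the choice among them accounts for the factor $2^{\binom{\ell}{r-1}}$. Each of the
others contains one of the $w$ vertices of $S \setminus \{u\}$, so their number is
$m \le w\binom{w+\ell}{r-1}$. It remains to show that
$M := \sum_{j \le D} \binom mj$ is at most $n^{\epsilon w}$.

Let $\lambda > 0$ and $\theta = e^{-\lambda w} \le 1$. The binomial theorem gives
both
\[
\theta^D M \le (1+\theta)^m \le e^{\theta m}
\qquad\text{and}\qquad
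\lambda^{r-1} \binom{w+\ell}{r-1} \le (1+\lambda)^{w+\ell} \le e^{\lambda(w+\ell)}.
\]
The second inequality shows that $\theta m \le w\lambda^{1-r}e^{\lambda\ell}$.
Substituting this into the first,
\begin{equation}\label{eq:linear}
\ln M \le w\,\bigl(\lambda D + \lambda^{1-r} e^{\lambda\ell}\bigr).
\end{equation}

Now take $\lambda = 1.5\,\frac{r}{r-1}\,(\epsilon\log n)^{-1/(r-1)}$. Hypothesis (3)
gives $\lambda D \le 0.3\,\epsilon\log n$. Hypothesis (2) and $r \le 2(r-1)$ give
$\lambda\ell \le 0.15(r-1)$. Since $(\frac{r}{r-1})^{r-1} \ge 2$ and
$e^{0.15}/1.5 < 0.78$,
\[
\lambda^{1-r}e^{\lambda\ell}
\le \frac12\Bigl(\frac{e^{0.15}}{1.5}\Bigr)^{r-1}\epsilon\log n
\le 0.39\,\epsilon\log n .
\]
As $0.3 + 0.39 < \ln 2$, inequality \eqref{eq:linear} yields
$\ln M \le \epsilon w\ln n$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:bjrz}}\label{sec:compare}
\begin{proof}
We may again assume $k > \ell$. The conclusion of Theorem~\ref{thm:main} is
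stronger than the one required, and the first inequality in \eqref{eq:old} implies
hypothesis (1). That inequality also forces $n^{1-\epsilon} \ge 24$, so with
$y = \log n$ we have $\epsilon \le 1 - 4/y < 1$. In particular
$\epsilon^3 \le \epsilon\cdot\epsilon^{r/(r-1)}$, so the second inequality in
\eqref{eq:old} implies hypothesis (3) provided that $5\epsilon \le \log y$. This is
clear for large $n$.\footnote{For large $n$ the same comparison applies if the
logarithms in the hypotheses of Corollary~\ref{cor:bjrz} are read as natural ones,
since $\ln n \le \log n$ and eventually $\ln\ln n \ge 5$.} In fact it holds for
every $n$: the minimum of $\log y + 20/y$ over $y > 0$ is $\log(20e\ln 2) > 5$, and
therefore $5\epsilon \le 5 - 20/y \le \log y$.
\end{proof}

\end{document}
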